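\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\PI}{P_{\mathrm I}}
\newcommand{\PS}{P_{\mathrm S}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathbf G}
\newcommand{\sv}{\mathbf s}
\newcommand{\tv}{\mathbf t}
\newcommand{\cv}{\mathbf c}
\newcommand{\xv}{\mathbf x}
\newcommand{\zero}{\mathbf 0}
\newcommand{\wt}{\mathrm{wt}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Near-Optimal Coordinate Selection for Code-Based Message Authentication}
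\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider authentication tags obtained by masking $l_t$ secretly chosen coordinates of a length-$n$ binary codeword that encodes an $l_s$-bit source. The substitution probability is $2^{-l_t+\Delta}$ for some loss $\Delta\ge0$. Liu and Mahdavifar analyzed three rules for choosing the coordinates. We optimize over all rules, using a code-dependent reweighting that never increases the loss. For every fixed linear code without the all-ones word, it attains the optimal exponent as $l_t\to\infty$, which is a Shannon entropy in place of their min-entropy. For $l_s,l_t\le n$ and a suitable code, it gives $\Delta=O(\min\{l_s,l_t\}\sqrt{\max\{l_s,l_t\}/n})$. If $l_s\ge64\log_2(2n/l_s)$, no rule on any code, linear or not, improves this by more than a factor $O(\log(2n/l_s))$. On random linear codes of rate bounded away from one, the loss is optimal within a factor $1+o(1)$ in a range that includes all $l_s,l_t<n$ of equal order above $n^{1/3+\epsilon}$. On such codes, at every fixed rate and every fixed $l_t/n<1/2$, the substitution probability is smaller than under all three earlier rules by a factor exponential in $n$. Tags are computed as before, but computing the weights requires enumerating the code.
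\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{uthentication} codes protect a message against an adversary of unlimited computing power \cite{gms,simmons}. Liu and Mahdavifar \cite{lm24,lm26} proposed to build them from the binary channel encoder that a device already contains. An $l_s$-bit source is encoded into $n$ bits. The secret key selects $l_t$ of these bits and supplies a mask for them, and the result is the tag. The mask makes the impersonation probability equal to its minimum $2^{-l_t}$. Hence, the design problem concerns the substitution probability $\PS$, or equivalently the \emph{loss}
\[
\Delta:=l_t+\log_2\PS\ge0,
\]
which is the number of tag bits that provide no security.

The main theorems of \cite{lm26} determine $\PS$ when the coordinates are drawn uniformly, with or without replacement. Both answers depend on the code only through its maximum imbalance $\rho$, the largest value of $|1-2w/n|$ over the nonzero weights $w$. With replacement,
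\begin{equation}
\PS=\Bigl(\frac{1+\rho}{2}\Bigr)^{l_t}.
\label{eq:ind}
\end{equation}
Finding the designs that minimize $\PS$ is left there as an open direction.

The attack behind \eqref{eq:ind} bets that a most imbalanced codeword is constant on the selected coordinates. However, the key generator knows the code, and it can avoid the selections on which such bets pay off. In this paper, we quantify the resulting gain and prove converse bounds that apply to every selection rule.

\begin{table}[t]
\centering
\caption{Order of the loss for $64\log_2(2n/l_s)\le l_s\le n$. Constants are omitted, and so are factors $O(\log(2n/l_s))$ in the lower bounds. For $l_t\ge n$, the first row refers to the independent selector.}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
 & $l_t\le l_s$ & $l_s\le l_t<n$ & $l_t\ge n$\\
\midrule
Lower bound, selectors of \cite{lm26}, any linear code & $l_t\sqrt{l_s/n}$ & $\min\{l_t\sqrt{l_s/n},\,l_s\}$ & $l_t\sqrt{l_s/n}$\\
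Upper bound, reweighted selector, suitable linear code & $l_t\sqrt{l_s/n}$ & $l_s\sqrt{l_t/n}$ & $l_sl_t/n$\\
Lower bound, any selector, any code & $l_t\sqrt{l_s/n}$ & $l_s\sqrt{l_t/n}$ & $l_sl_t/n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is \cite{lm26}, which extends the masked single-symbol tags of \cite{ding}. We know of no better bounds in its model. General universal hash families \cite{wc,bjks} achieve a small loss, but they place no limit on the number of distinct Boolean functions that serve as tag bits. Here this number is the blocklength $n$, and our general converse applies to any hash family with such a limit.

Our construction is in the spirit of expurgation \cite{gallager}. The passage from min-entropy to R\'enyi and Shannon entropies parallels entropy smoothing \cite{rw}. The difference is that we must smooth the projections of all codewords with a single key distribution, and no additive error is allowed.

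The general converse uses Delsarte's positivity argument \cite{delsarte}, in the eigenvalue form developed in \cite{ft,bn,ns} for the first bound of McEliece, Rodemich, Rumsey, and Welch (MRRW) \cite{mrrw}. We add a second test function, defined on the tag. For $l_t=1$, our upper and lower bounds reduce to the known ones for small-bias sets \cite{aghp}, which also differ by a logarithmic factor. The MRRW bounds have recently been improved (see \cite{ag,barg}), but to our knowledge this factor remains open.

\subsection{Our Contributions}

We define a \emph{reweighted selector} for any code and any starting selector. Its substitution probability is never larger than that of the starting selector (Theorem~\ref{thm:main}). We establish its optimality in three senses.

\begin{itemize}
\item \emph{Every fixed code.} For a linear code without the all-ones word, let $\rho_\star\le\rho$ be the imbalance under the best weighting of the coordinates. The least loss is $l_t\bigl(1-h(\frac{1+\rho_\star}2)\bigr)$ up to an explicit term of order $\sqrt{l_sl_t}$, where $h$ is the binary entropy (Theorem~\ref{thm:fixed}). For long tags, the loss per tag bit is thus quadratic in the imbalance, while it is linear in \eqref{eq:ind}.

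\item \emph{The best code.} For $64\log_2(2n/l_s)\le l_s\le n$, we determine the least loss over all codes and selectors within a factor $O(\log(2n/l_s))$ (Theorem~\ref{thm:law} and Table~\ref{tab:summary}). Up to this factor, the selectors of \cite{lm26} are optimal for $l_t\le l_s$, but they can be polynomially worse for longer tags.

\item \emph{Almost every code.} On a random linear code of rate bounded away from one, with $l_t<n$ and under the growth condition \eqref{eq:growth}, the reweighted ordered selector has the least loss within a factor $1+o(1)$ (Theorem~\ref{thm:random}). For fixed $l_s/n\in(0,1)$ and $l_t/n\in(0,1/2)$, it improves $\PS$ exponentially, also when the source is longer than the tag (Corollary~\ref{cor:exp}).
\end{itemize}

These results are information-theoretic, and we do not give a polynomial-time method for sampling the key.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:con} gives the construction and shortens its key. Sections~\ref{sec:fixed}, \ref{sec:best}, and~\ref{sec:random} treat the three items above in order. Section~\ref{sec:concl} lists the remaining questions.

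\section{Preliminaries}
\label{sec:prelim}

In this section, we define general selectors and recall the results of \cite{lm26} that we use for comparison.

\subsection{Notation}

We write $\log$ for $\log_2$, $[n]$ for $\{1,\ldots,n\}$, and $V(m,r):=\sum_{i\le r}\binom mi$. For $\xv\in\F^n$ and $\I=(I_1,\ldots,I_{l_t})\in[n]^{l_t}$, let $\xv_\I:=[x_{I_1},\ldots,x_{I_{l_t}}]$. For $0\le x\le1$, let
\begin{equation}
D(x):=1-h\Bigl(\frac{1+x}2\Bigr)=\sum_{i\ge1}\kappa_ix^{2i},\qquad \kappa_i:=\frac1{2i(2i-1)\ln2}.
\label{eq:D}
\end{equation}
This function is increasing and strictly convex, and $\kappa_1x^2\le D(x)\le x^2$.

\subsection{Selectors and Deception Probabilities}

Each key authenticates one source. The impersonation probability $\PI$ is the largest probability that a fixed source--tag pair is valid. The substitution probability $\PS$ is the largest conditional probability that a pair is valid, given that a pair with another source is valid.

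Let $\G\in\F^{l_s\times n}$ generate the authentication subcode, and let $\cv_\sv:=\sv\G$. A \emph{selector} is a distribution $\pi$ on $[n]^{l_t}$. The key consists of $\I\sim\pi$ and an independent uniform mask $\mathbf m\in\F^{l_t}$, and the tag of $\sv$ is $(\cv_\sv)_\I+\mathbf m$. The selectors that we construct have rational probabilities, so they can be realized with a uniform key. Define
\[
\pi_\sv(\tv):=\Pr_{\I\sim\pi}\{(\cv_\sv)_\I=\tv\}.
\]
An observed tag is uniform and independent of $\I$, and the mask cancels in the sum of two tags. Hence, as in \cite[Thms.~4 and~6]{lm26},
\begin{equation}
\PI=2^{-l_t},\qquad \PS(\pi)=\max_{\sv\ne\zero}\max_\tv\pi_\sv(\tv).
\label{eq:PS}
\end{equation}
We denote the loss of $\pi$ by $\Delta(\pi)$, and its minimum over all selectors by $\Delta^\star(\G)$.

The \emph{independent selector} is uniform on $[n]^{l_t}$ and satisfies \eqref{eq:ind} \cite[Thm.~15]{lm26}. For $l_t<n$, the \emph{ordered selector} is uniform on the tuples with distinct entries, and the \emph{subset selector} is uniform on the increasing tuples. Under the ordered selector, a word of weight $w$ produces a given pattern of weight $j$ with probability $\binom{n-l_t}{w-j}/\binom nw$. If $\rho<1$, then \cite[Prop.~13]{lm26} gives
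\begin{equation}
P_{\mathrm S,\mathrm{ord}}=\binom{n-l_t}{\min\{w,\lfloor(n-l_t)/2\rfloor\}}\Big/\binom nw,\qquad w=\frac{n(1-\rho)}2.
\label{eq:ord}
\end{equation}
The subset selector is never better than the ordered one \cite[Thm.~14]{lm26}. Neither is the independent selector when $\rho>0$ and $l_t\le n/2$ \cite[Cor.~17]{lm26}.

\section{The Proposed Construction}
\label{sec:con}

In this section, we modify a given selector so that it favors the selections on which every codeword shows an unlikely pattern.

\subsection{Reweighted Selector}

\begin{construction}[Reweighted selector]
\label{con:rw}
Given $\G$ and a selector $\pi$, define for $\I$ in the support of $\pi$
\[
W(\I):=\max_{\sv\ne\zero}\pi_\sv\bigl((\cv_\sv)_\I\bigr),\qquad
Z:=\E_\pi\frac1{W(\I)},\qquad
\tilde\pi(\I):=\frac{\pi(\I)}{Z\,W(\I)}.
\]
\end{construction}

Note that $W(\I)\ge\pi(\I)>0$, so $\tilde\pi$ is a selector. By \eqref{eq:PS}, $\PS(\pi)$ is the maximum of $W$. Reweighting replaces this maximum by the harmonic mean.

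\begin{theorem}[Substitution probability of the reweighted selector]
\label{thm:main}
For every $\G$, every selector $\pi$, and every $\alpha>0$,
\begin{equation}
\PS(\tilde\pi)\le\frac1Z\le\Bigl(\sum_{\sv\ne\zero}\sum_\tv\pi_\sv(\tv)^{1+\alpha}\Bigr)^{1/\alpha}.
\label{eq:renyi}
\end{equation}
Moreover, $1/Z\le\PS(\pi)$, with strict inequality unless $W$ is constant on the support of $\pi$.
\end{theorem}

\begin{proof}
Fix $\sv\ne\zero$ and $\tv$. If $\pi_\sv(\tv)=0$, then $\tilde\pi_\sv(\tv)=0$. Otherwise, every $\I$ with $(\cv_\sv)_\I=\tv$ has $W(\I)\ge\pi_\sv(\tv)$, and hence
\[
\tilde\pi_\sv(\tv)\le\sum_{\I:(\cv_\sv)_\I=\tv}\frac{\pi(\I)}{Z\pi_\sv(\tv)}=\frac1Z.
\]
The power mean inequality gives $1/Z\le(\E_\pi W^\alpha)^{1/\alpha}$. Bounding the maximum in $W^\alpha$ by the sum over $\sv$ proves \eqref{eq:renyi}. The last claim compares the harmonic mean of $W$ with its maximum.
\end{proof}

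As $\alpha\to\infty$, the right-hand side of \eqref{eq:renyi} tends to $\PS(\pi)$. Thus, the values \eqref{eq:ind} and \eqref{eq:ord} are its limiting cases. For these two starting selectors, $W(\I)$ is computed by one pass over the $2^{l_s}-1$ nonzero codewords. This cost affects only the generation of keys.

\begin{remark}[The selector must depend on the code]
Suppose that $l_t\le n\rho$, fix any selector, and permute the coordinates of the code at random. A most imbalanced codeword shows its majority bit at all selected positions with probability at least $\binom{n(1+\rho)/2}{l_t}/\binom n{l_t}$, which equals \eqref{eq:ord}. Hence, on some permutation of the code, the fixed selector is no better than the ordered one.
\end{remark}

\subsection{Key Length}

The independent selector uses $\lceil l_t\log n\rceil+l_t$ key bits. The standard sampling argument of \cite{newman} shows that the gain in Theorem~\ref{thm:main} is compatible with a key whose length does not depend on $n$.

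\begin{proposition}[Short keys]
For every $\G$, every selector $\pi$, and $0<\epsilon\le1$, there is a selector with substitution probability at most $(1+\epsilon)\PS(\pi)$ whose key, including the mask, is a uniform string of at most $2l_t+\log(l_s+l_t)+2\log(1/\epsilon)+3$ bits.
\end{proposition}

\begin{proof}
Let $N$ be the least power of two with $N\ge3(l_s+l_t)2^{l_t}/\epsilon^2$, and draw $N$ tuples independently from $\pi$. Fix $\sv\ne\zero$ and $\tv$. By the Chernoff bound, more than $(1+\epsilon)N\PS(\pi)$ tuples satisfy $(\cv_\sv)_\I=\tv$ with probability at most $\exp(-\epsilon^2N\PS(\pi)/3)\le e^{-(l_s+l_t)}$. There are fewer than $2^{l_s+l_t}$ pairs, so some list avoids all these events. We publish this list and let the key consist of an index into it and a mask.
\end{proof}

\section{Analysis for a Fixed Subcode}
\label{sec:fixed}

In this section, $\G$ has full rank and its row space excludes $\mathbf 1_n$, so that $\rho<1$. For a distribution $\omega$ on $[n]$, define
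\[
\rho_\omega:=\max_{\sv\ne\zero}\Bigl|\sum_{i=1}^n\omega_i(-1)^{c_{\sv,i}}\Bigr|,\qquad \rho_\star:=\min_\omega\rho_\omega.
\]
The uniform distribution gives $\rho_\omega=\rho$. The minimization is a linear program and has a rational solution.

\begin{theorem}[Optimal exponent]
\label{thm:fixed}
Let $\pi$ draw $l_t$ coordinates independently from $\omega$, where $\rho_\omega<1$. Then
\begin{equation}
l_tD(\rho_\star)\le\Delta^\star(\G)\le\Delta(\tilde\pi)\le l_tD(\rho_\omega)+\artanh(\rho_\omega)\sqrt{\frac{2l_sl_t}{\ln2}}.
\label{eq:fixed}
\end{equation}
In particular, for fixed $\G$ and $l_t\to\infty$, the least substitution probability is $2^{-l_th((1+\rho_\star)/2)+O(\sqrt{l_t})}$.
\end{theorem}

\begin{proof}
For the lower bound, take any selector, and let $\omega'$ be the average of its $l_t$ marginals. Choose a nonzero codeword $\cv$ whose imbalance under $\omega'$ is at least $\rho_\star$. Min-entropy is at most Shannon entropy, so subadditivity and concavity give
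\begin{equation}
-\log\PS\le H(\cv_\I)\le\sum_{r=1}^{l_t}H(c_{I_r})\le l_t\bigl(1-D(\rho_\star)\bigr).
\label{eq:shannon}
\end{equation}

For the upper bound, let $p=(1+\rho_\omega)/2$, $q=1-p$, and $A=\frac12\ln(p/q)=\artanh(\rho_\omega)$. The function $x^{1+\alpha}+(1-x)^{1+\alpha}$ is convex and symmetric about $1/2$. Hence, $\sum_\tv\pi_\sv(\tv)^{1+\alpha}\le(p^{1+\alpha}+q^{1+\alpha})^{l_t}$ for every $\sv\ne\zero$. Apply Hoeffding's lemma to the variable that equals $\ln p$ with probability $p$ and $\ln q$ otherwise. This gives
\[
\ln(p^{1+\alpha}+q^{1+\alpha})\le-\alpha h(p)\ln2+\alpha^2A^2/2.
\]
Then \eqref{eq:renyi} yields $\Delta(\tilde\pi)\le l_tD(\rho_\omega)+l_s/\alpha+\alpha l_tA^2/(2\ln2)$, and we take the infimum over $\alpha$.
\end{proof}

\begin{example}
Consider a subcode with $n=2^{16}$, $l_s=32$, and $\rho=2^{-7}$, and let $l_t=256$. By \eqref{eq:ind} and \eqref{eq:ord}, the independent and ordered selectors lose about $2.87$ and $2.16$ bits. By \eqref{eq:fixed}, the reweighted independent selector loses at most $1.22$ bits.
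\end{example}

\section{Analysis over All Codes and Selectors}
\label{sec:best}

In this section, we also optimize the code, and we allow a wider class of schemes. We say that an authentication code with sources in $\F^{l_s}$ and tags in $\F^{l_t}$ has \emph{length $n$} if there is a map $\sv\mapsto\cv_\sv\in\F^n$ such that every encoding rule has the form $\sv\mapsto(\cv_\sv)_\I+\mathbf m$. The map may be nonlinear, and $(\I,\mathbf m)$ may have any joint distribution. For $0<x\le n$, define
\[
\Phi(x):=\begin{cases}
l_t\sqrt{x/n},&l_t\le x,\\
x\sqrt{l_t/n},&x\le l_t\le n,\\
xl_t/n,&l_t\ge n.
\end{cases}
\]

\begin{theorem}[Least loss at a given length]
\label{thm:law}
Let $1\le l_s\le n$ and $l_t\ge1$.
\begin{enumerate}
\item[(a)] On some linear code, the reweighted independent selector has $\Delta\le12\,\Phi(l_s)$.
\item[(b)] If $d:=\lfloor l_s/(64\log(2n/l_s))\rfloor\ge1$, then every authentication code of length $n$ has $\Delta\ge\Phi(d)/256$.
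\end{enumerate}
\end{theorem}

Since $\Phi(x)/x$ is nonincreasing, the two bounds differ by a factor $O(\log(2n/l_s))$. We first prepare two lemmas for part (b).

\subsection{An Eigenvalue Bound}

For $T\subseteq[m]$, let $\chi_T(\xv):=(-1)^{\sum_{i\in T}x_i}$. We expand a real function on $\F^m$ as $f=\sum_T\hat f(T)\chi_T$ and call it \emph{positive definite} if all $\hat f(T)\ge0$. Products of such functions are positive definite. For a vector $a$ indexed by subsets, extended by zero where undefined, let $(a*a)(T):=\sum_Ua_Ua_{U\triangle T}$. The following lemma adapts the argument of \cite{ns} to a general function $f$.

\begin{lemma}[Eigenvalue bound]
\label{lem:eig}
Let $f$ be positive definite on $\F^n$, and let $K\ge0$ satisfy $f(\cv_\sv+\cv_{\sv'})\le K$ for all $\sv\ne\sv'$. For every unit vector $a$ indexed by the subsets of $[n]$ of size at most $r$,
\[
K\ge\sum_T\hat f(T)(a*a)(T)-2^{-l_s}V(n,r)f(\zero).
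\]
\end{lemma}

\begin{proof}
The matrix $(\hat f(U\triangle U'))_{|U|,|U'|\le r}$ is symmetric and nonnegative. Its largest eigenvalue $\lambda$ is at least the sum in the statement, which is a Rayleigh quotient. Let $b$ be a nonnegative unit eigenvector for $\lambda$, and put $g=\sum_Ub_U\chi_U$. The Fourier coefficients of $(f-\lambda)g$ vanish on the sets of size at most $r$ and are nonnegative elsewhere. Hence, $(f-\lambda)g^2$ is positive definite.

Let $\langle\phi\rangle$ be the average of $\phi(\cv_\sv+\cv_{\sv'})$ over all pairs $(\sv,\sv')$. Each $\langle\chi_T\rangle$ is a square, so $\langle\phi\rangle\ge\hat\phi(\emptyset)$ for positive definite $\phi$. Thus, $\langle g^2\rangle\ge1$ and
\[
\lambda\langle g^2\rangle\le\langle fg^2\rangle\le K\langle g^2\rangle+2^{-l_s}f(\zero)g(\zero)^2,
\]
where the last term accounts for $\sv=\sv'$. Finally, $g(\zero)^2\le V(n,r)$ by the Cauchy--Schwarz inequality.
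\end{proof}

\begin{lemma}[Test vectors]
\label{lem:test}
For integers $m,d\ge1$, let $\theta_m:=\min\{1,\sqrt{2d/m}\}$. There is a nonnegative unit vector $a$, indexed by the subsets of $[m]$ of size at most $2d$, such that $(a*a)(T)\ge\frac12\theta_m^{|T|}$ whenever $|T|\le d$.
\end{lemma}

\begin{proof}
Let the random set $X$ contain each element independently with probability $\beta=\min\{1/2,d/m\}$. A binomial variable has a median that is at most the ceiling of its mean \cite{kb}, so $\Pr\{|X|\le d\}\ge1/2$. Put $a_U=\sqrt{\Pr\{X=U\}}$ for $|U|\le2d$. If $|T|\le d$ and $|U\setminus T|\le d$, then both $U$ and $U\triangle T$ have size at most $2d$. Summing over these $U$ gives
\[
(a*a)(T)\ge\Pr\{|X\setminus T|\le d\}\bigl(2\sqrt{\beta(1-\beta)}\bigr)^{|T|}\ge\tfrac12\theta_m^{|T|}.
\]
The norm of $a$ is at most one, so normalization preserves this bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

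\begin{proof}
(a) We always have $\Delta\le l_t$ and $\Phi(l_s)\ge l_sl_t/n$, so we may assume $l_s\le n/12$. By Hoeffding's inequality and a union bound, some $\G$ has $\rho^2\le2(l_s+1)\ln2/n\le(4\ln2)l_s/n<1/4$. For $l_t\le l_s$, Theorem~\ref{thm:main} and \eqref{eq:ind} give $\Delta\le l_t\rho/\ln2\le3\Phi(l_s)$. For $l_t\ge l_s$, we use $\artanh\rho\le1.1\rho$ in \eqref{eq:fixed} and obtain
\[
\Delta\le2.8\,l_sl_t/n+3.2\,l_s\sqrt{l_t/n}\le6\Phi(l_s).
\]

(b) Let $P:=\max_{\sv\ne\sv'}\max_\tv\Pr\{(\cv_\sv+\cv_{\sv'})_\I=\tv\}$. Each of these probabilities is the average success probability of the attack that replaces $\sv$ by $\sv'$ and adds $\tv$ to the observed tag. Hence, $\PS\ge P$. We claim that, for $l_t\le n$,
\begin{equation}
2^{l_t}P\ge(1+z/16)^{l_t},\qquad z:=\theta_n\theta_{l_t}.
\label{eq:claim}
\end{equation}
Note that $l_tz=\min\{l_t\sqrt{2d/n},\,2d\sqrt{l_t/n}\}$, and therefore
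\begin{equation}
n^{-1/2}\le\Phi(d)\le l_tz\le2d.
\label{eq:lz}
\end{equation}

Let $a$ and $a'$ be the vectors of Lemma~\ref{lem:test} for $m=n$ and $m=l_t$, respectively. Define
\[
F:=\Bigl(\sum_Ua'_U\chi_U\Bigr)^2\ \text{ on }\F^{l_t},\qquad f(\xv):=\E_\I F(\xv_\I)\ \text{ on }\F^n.
\]
The function $F$ is nonnegative with mean one, so $f(\cv_\sv+\cv_{\sv'})\le2^{l_t}P$ for $\sv\ne\sv'$. Also, $\hat F=a'*a'\ge0$ and $f(\zero)=F(\zero)\le V(l_t,2d)\le V(n,2d)$. For $S\subseteq[l_t]$, we have $\chi_S(\xv_\I)=\chi_T(\xv)$, where $T$ consists of the coordinates that occur an odd number of times in $(I_r)_{r\in S}$. Hence, $f$ is positive definite. Since $|T|\le|S|$, we have $(a*a)(T)\ge\frac12\theta_n^{|S|}$ for $|S|\le d$, whatever the tuple $\I$ is. The set $S=\emptyset$ contributes one. Thus, Lemma~\ref{lem:eig} gives
\begin{equation}
2^{l_t}P\ge1+\frac14\sum_{j=1}^d\binom{l_t}jz^j-2^{-l_s}V(n,2d)^2.
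\label{eq:finite}
\end{equation}

To bound the last term, put $L=\log(2n/l_s)\ge1$ and $r=l_s/(32L)\ge2d$. Then
\[
\log V(n,2d)\le r\log(en/r)=r\bigl(L+\log L+\log(16e)\bigr)\le8rL=l_s/4.
\]
Hence, $2^{-l_s}V(n,2d)^2\le V(n,2d)^{-2}\le n^{-2}\le l_tz/8$, by \eqref{eq:lz} and $n\ge64$. With $y=z/16$, it follows that
\[
2^{l_t}P\ge1+\frac18\sum_{j=1}^d\binom{l_t}jz^j\ge1+2\sum_{j=1}^d\binom{l_t}jy^j\ge(1+y)^{l_t}.
\]
The last step holds because $l_ty\le d/8$, so that each term after the $d$th in the binomial expansion is at most $1/8$ of its predecessor. This proves \eqref{eq:claim}. Since $\log(1+y)\ge y$ on $[0,1]$, we obtain $\Delta\ge\Phi(d)/16$.

For $l_t>n$, apply \eqref{eq:claim} with tag length one to a uniformly chosen entry of $\I$. It shows that some word $\cv_\sv+\cv_{\sv'}$ with $\sv\ne\sv'$ has imbalance at least $\sqrt{2d/n}/16$ under the average marginal. The argument in \eqref{eq:shannon} then gives $\Delta\ge l_tD(\sqrt{2d/n}/16)\ge dl_t/(256n)$.
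\end{proof}

\subsection{Comparison of Blocklengths}

We next derive the first row of Table~\ref{tab:summary}. Applying \eqref{eq:claim} to one uniform coordinate shows that every linear code has $\rho\ge\sqrt{2d/n}/16$. By \eqref{eq:ind}, the independent selector loses at least $l_t\rho$ bits. For the ordered selector, take a most imbalanced codeword and let $m=\min\{l_t,n\rho\}$. The first $m$ draws all show its majority bit with probability
\[
2^{-m}\prod_{i=0}^{m-1}\Bigl(1+\frac{n\rho-i}{n-i}\Bigr)\ge2^{-m+m\rho/2},
\]
and some continuation has conditional probability at least $2^{-(l_t-m)}$. Consequently, all three selectors of \cite{lm26} satisfy
\begin{equation}
\Delta\ge\tfrac12\min\{l_t\rho,\,n\rho^2\}\ge\min\Bigl\{\frac{l_t}{32}\sqrt{\frac{2d}n},\,\frac d{256}\Bigr\}.
\label{eq:old}
\end{equation}

\begin{corollary}[Length needed to lose at most one bit]
\label{cor:length}
Let $l_t\ge2$ and $\Lambda:=\log(2l_sl_t)$, and suppose that $l_s\ge C\Lambda$ for a sufficiently large absolute constant $C$. The target $\PS\le2^{1-l_t}$ is met by a linear code of length $144\,l_sl_t\min\{l_s,l_t\}$. Every authentication code that meets it has length $\Omega(l_sl_t\min\{l_s,l_t\}/\Lambda^2)$. With the subset, ordered, or independent selector, the length must be $\Omega(l_sl_t^2/\Lambda)$.
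\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:law}(a). For the others, $\PS<1$ forces $n\ge l_s$, and we may assume $n\le(l_sl_t)^2$. Then $d=\Omega(l_s/\Lambda)$, and $d>256$ if $C$ is large. Theorem~\ref{thm:law}(b) gives $\Phi(d)\le256$, so $l_t<n$ and $n\ge2^{-16}dl_t\min\{d,l_t\}$. Similarly, \eqref{eq:old} gives $n\ge dl_t^2/512$.
\end{proof}

\section{Random Linear Subcodes}
\label{sec:random}

In this section, $\G$ is uniformly random and $l_t<n$. For these codes, we remove the logarithmic gap and find the leading constant. Let $\tau:=l_t/n$ and define
\begin{equation}
\Psi(x):=\max_{\substack{a,b\in[0,1]\\ l_tD(a)+(n-l_t)D(b)\le x}}\Bigl\{nD\bigl(\tau a+(1-\tau)b\bigr)-(n-l_t)D(b)\Bigr\}.
\label{eq:Psi}
\end{equation}
Here, $a$ and $b$ represent the imbalances of a codeword on the selected and the unselected coordinates.

\begin{theorem}[Optimal selection on random codes]
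\label{thm:random}
Let $n\to\infty$ with $l_t<n$ and $l_s\le R_0n$ for a fixed $R_0<1$, and suppose that
\begin{equation}
\frac{\Phi(l_s)}{(1+l_t/l_s)\log^2n}\to\infty.
\label{eq:growth}
\end{equation}
Let $\pi$ be the ordered selector. With probability $1-O(1/n)$ over $\G$,
\[
(1-o(1))\Psi(l_s)\le\Delta^\star(\G)\le\Delta(\tilde\pi)\le(1+o(1))\Psi(l_s).
\]
If also $l_s=o(l_t)$, then $\Psi(l_s)=(1+o(1))\,l_s\sqrt{l_t/n}$.
\end{theorem}

The proof is in the Appendix. The main difficulty is that the selector is chosen after the code. The converse must therefore hold for all $n^{l_t}$ tuples at once, including those with repeated coordinates.

\begin{corollary}[Exponential gain at every rate]
\label{cor:exp}
Let $l_s/n\to R\in(0,1)$ and $l_t/n\to\tau_0\in(0,1/2)$. There is $\gamma>0$ such that, with probability tending to one over $\G$, the substitution probability of the reweighted ordered selector is at most $2^{-\gamma n}$ times that of each of the subset, ordered, and independent selectors.
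\end{corollary}

\begin{proof}
Let $\delta\in(0,1)$ satisfy $D(\delta)=R$. With probability tending to one, $\G$ has full rank, its row space excludes $\mathbf 1_n$, and its relative distance tends to the Gilbert--Varshamov value $(1-\delta)/2$ \cite{bf}. Thus, $\rho\ge\delta-o(1)$, and by Section~\ref{sec:prelim} it suffices to compare with the ordered selector. Put
\[
b_0(y):=\max\Bigl\{0,\frac{y-\tau_0}{1-\tau_0}\Bigr\},\qquad \phi(y):=D(y)-(1-\tau_0)D(b_0(y)).
\]
For $0<y<1$, we have $b_0(y)<y$, and hence $\phi'(y)=D'(y)-D'(b_0(y))>0$. By \eqref{eq:ord} and Stirling's formula, the ordered selector loses $n\phi(\rho)+o(n)\ge n\phi(\delta)-o(n)$ bits.

Now, let $\tau_0D(a)+(1-\tau_0)D(b)\le R$ and $y=\tau_0a+(1-\tau_0)b$. Then $b\ge b_0(y)$. By strict convexity, either $y<\delta$ or $a=b=\delta>b_0(\delta)$. In both cases, $D(y)-(1-\tau_0)D(b)<\phi(\delta)$. Compactness gives $\limsup\Psi(l_s)/n<\phi(\delta)$. Since $\Phi(l_s)=\Theta(n)$, condition \eqref{eq:growth} holds, and Theorem~\ref{thm:random} completes the proof.
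\end{proof}

\section{Conclusion}
\label{sec:concl}

We have shown that adapting the coordinate selection to the code can lower the substitution probabilities obtained in \cite{lm26}. In the stated parameter ranges, one reweighting step attains the optimal long-tag exponent on every fixed code, the optimal leading term on random linear codes, and the optimal loss over all codes within a logarithmic factor. Two questions remain. The first is whether comparable selectors can be sampled in time polynomial in $l_s$. The second is the logarithmic factor in Theorem~\ref{thm:law}, whose case $l_t=1$ is the classical problem of the least size of a small-bias set.

\appendix[Proof of Theorem~\ref{thm:random}]

Since $\Phi(l_s)\le l_t$, condition \eqref{eq:growth} implies $l_s/\log^2n\to\infty$. We use the standard estimate
\begin{equation}
\log\binom mr=m(1-D(x))+O(\log n),
\label{eq:stirling}
\end{equation}
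which holds for $0\le r\le m\le n$ and $x\in[0,1]$ with $|r-m(1-x)/2|\le2$.

\emph{Step 1: Properties of $\Psi$.}
Write $y=\tau a+(1-\tau)b$. If $a<b$, replacing both by $y$ preserves feasibility in \eqref{eq:Psi} and increases the objective. Hence, we may assume $a\ge y\ge b$. By \eqref{eq:D}, the objective equals $\sum_i\kappa_iT_i$, where
\begin{equation}
T_i:=l_ty^{2i}+(n-l_t)(y^{2i}-b^{2i}),\qquad 0\le T_i\le iy^{2i-2}T_1.
\label{eq:Ti}
\end{equation}
Expanding $y=b+\tau(a-b)$ gives $T_1\ge l_tb^2+2l_tb(a-b)\ge l_tab$. The feasible choice $a=\min\{1,\sqrt{l_s/(2l_t)}\}$ and $b=\sqrt{l_s/(2n)}$ therefore shows that
\begin{equation}
\Psi(l_s)\ge\kappa_1\Phi(l_s)/2.
\label{eq:PsiPhi}
\end{equation}

Next, let $x/n$ be bounded away from one, and take a maximizer for $\Psi(x)$. Convexity gives $D(y)\le x/n$, so $y$ is also bounded away from one. For $0<\lambda\le1$, multiplying $(a,b)$ by $\sqrt\lambda$ gives a feasible point for $\Psi(\lambda x)$ and multiplies $T_i$ by $\lambda^i\ge1-i(1-\lambda)$. By \eqref{eq:Ti}, $\sum_ii\kappa_iT_i=O(T_1)=O(\Psi(x))$. Hence,
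\begin{equation}
\Psi(\lambda x)\ge\bigl(1-O(1-\lambda)\bigr)\Psi(x).
\label{eq:cont}
\end{equation}

Finally, suppose that $l_s=o(l_t)$. Then $b\le a=o(1)$ at every feasible point with $a\ge b$. Put $X=a\sqrt{l_t}$ and $Y=b\sqrt{n-l_t}$. The constraint reads $(1+o(1))\kappa_1(X^2+Y^2)\le l_s$, and the objective is $(1+o(1))\kappa_1T_1$, where
\[
T_1=\bigl(\sqrt\tau X+\sqrt{1-\tau}\,Y\bigr)^2-Y^2.
\]
This quadratic form has eigenvalues $\pm\sqrt\tau$, and its top eigenvector has $b/a=\sqrt\tau/(1+\sqrt\tau)\in[0,1]$. Thus, $\Psi(l_s)=(1+o(1))l_s\sqrt\tau$.

\emph{Step 2: Upper bound.}
For a tuple $\I$ with distinct entries, the \emph{type} of a word is the pair $(j,v)$ of its weights inside and outside $\I$. Call a type \emph{rare} if $\binom{l_t}j\binom{n-l_t}v<2^{n-l_s}n^{-3}$. There are at most $n^2$ types, and $\cv_\sv$ is uniform for each $\sv\ne\zero$. Hence, for fixed $\I$, some such $\cv_\sv$ has a rare type with probability at most $1/n$. By Markov's inequality, with probability at least $1-2/n$, this happens for at most half of the tuples.

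For a type that is not rare, let $a=|1-2j/l_t|$ and $b=|1-2v/(n-l_t)|$. By \eqref{eq:stirling}, this point is feasible for $\Psi(l_s+O(\log n))$. Also, $|1-2(j+v)/n|\le y$, so the pattern probability satisfies
\[
l_t+\log\Bigl(\binom{n-l_t}v\Big/\binom n{j+v}\Bigr)\le\Psi(l_s+O(\log n))+O(\log n).
\]
Thus, $l_t+\log W(\I)$ obeys this bound for at least half of the tuples, and $l_t-\log Z$ exceeds it by at most one. Theorem~\ref{thm:main}, together with \eqref{eq:growth}, \eqref{eq:PsiPhi}, and \eqref{eq:cont}, gives $\Delta(\tilde\pi)\le(1+o(1))\Psi(l_s)$.

\emph{Step 3: Few irregular columns for every tuple.}
Let $M:=l_s\Phi(l_s)/(l_t\log^2n)$ and $B:=l_s/\sqrt M$. We have $M\to\infty$ and $M\le l_s/\log^2n$, and hence
\begin{equation}
B=o(l_s),\qquad B/\log n\to\infty,\qquad (l_t\log^2n)/B=o(\Phi(l_s)).
\label{eq:B}
\end{equation}
Fix any $\I\in[n]^{l_t}$. List all coordinates as $i_1,\ldots,i_n$ so that their multiplicities in $\I$ satisfy $m_1\ge\cdots\ge m_n\ge0$, breaking ties by index. We reveal the columns of $\G$ in this order. Each nonzero source carries a \emph{state} in $\{0,\ldots,n\}\times\{0,\ldots,l_t\}$, initially $(0,0)$. The sources with a common state form a \emph{class}, and there are at most $2n^2$ classes.

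Call step $t$ \emph{irregular} if some current class $\mathcal A$ with $|\mathcal A|\ge2^B$ satisfies
\[
\Bigl|\sum_{\sv\in\mathcal A}(-1)^{c_{\sv,i_t}}\Bigr|>\frac{|\mathcal A|}{2n}.
\]
An irregular step leaves all states unchanged. A regular step adds $(1,m_t)$ to the state of every source with $c_{\sv,i_t}=1$. Given the earlier columns, the displayed sum has second moment $|\mathcal A|$, by the orthogonality of characters. Hence, step $t$ is irregular with conditional probability at most $2n^2\cdot4n^22^{-B}\le2^{-B/2}$ for large $n$.

Let $E_t$ count the irregular steps among the first $t$, and put $\eta=(16\log n)/B$ and $u=\min\{t,l_t\}$. A union bound over the sets of $\lfloor\eta u\rfloor+1$ steps gives
\[
\Pr\{E_t>\eta u\}\le\bigl(n2^{-B/2}\bigr)^{\lfloor\eta u\rfloor+1}\le2^{-B\eta u/4}=n^{-4u}.
\]
Note that $E_t$ depends on $\I$ only through $(i_r,m_r)_{r\le t}$, which takes at most $\min\{n^{2t},n^{l_t}\}\le n^{2u}$ values. Therefore, with probability at least $1-1/n$, we have $E_t\le\eta\min\{t,l_t\}$ for all $\I$ and all $t$. We assume this from now on.

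Put $g=\lfloor\eta l_t\rfloor$. For every $\I$, at most $g$ steps are irregular. Their total multiplicity is also at most $g$, since summation by parts with $m_{n+1}=0$ gives
\[
\sum_{t\text{ irregular}}m_t=\sum_{t=1}^n(m_t-m_{t+1})E_t\le\eta\sum_{t=1}^n(m_t-m_{t+1})t=\eta l_t.
\]

\emph{Step 4: Counting codewords.}
Take a maximizer $(a,b)$ for $\Psi(l_s-2B)$, and set
\[
j=\Bigl\lfloor\frac{l_t(1-a)}2\Bigr\rfloor,\quad v=\Bigl\lfloor\frac{(n-l_t)(1-b)}2\Bigr\rfloor,\quad w=j+v,\quad Q=2^{l_s-n}\binom{l_t}j\binom{n-l_t}v.
\]
By \eqref{eq:stirling}, $\log Q\ge2B-O(\log n)$, so $Q\ge16n^42^B$ for large $n$.

Fix $\G$ and $\I$, which fixes the regular steps. Let $N_t(\sigma)$ be the number of sources in state $\sigma$ after step $t$. Let $p_t(\sigma)$ be the probability that a uniform word $\xv\in\F^n$ is in state $\sigma$ when it is updated at the same regular steps. At a regular step, a class of size $N$ sends at least $\frac12\bigl((1-\frac1{2n})N-2^B\bigr)$ sources to each of its two successor states. This follows from regularity if $N\ge2^B$ and is trivial otherwise. By induction on $t$,
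\begin{equation}
N_t(\sigma)\ge\Bigl(1-\frac1{2n}\Bigr)^t(2^{l_s}-1)\,p_t(\sigma)-t2^B.
\label{eq:Nt}
\end{equation}

Choose a set $J$ of exactly $l_t$ coordinates that contains all entries of $\I$. Conditioned on having $j$ ones in $J$ and $v$ ones outside, $\xv$ satisfies $\E\,\wt(\xv_\I)=j$, even if $\I$ has repeated entries. By Markov's inequality, $\wt(\xv_\I)\le j$ then has conditional probability at least $1/(j+1)\ge1/n$. Skipping steps can only decrease a state. Hence, the states $\sigma\le(w,j)$, in the componentwise order, have total probability at least $2^{-l_s}Q/n$ under $p_n$. We sum \eqref{eq:Nt} over these states and use $(1-\frac1{2n})^n\ge\frac12$. This shows that at least
\[
\frac Q{4n}-2n^32^B\ge\frac Q{8n}
\]
nonzero sources end in such a state. By Step 3, each of them satisfies
\begin{equation}
\wt(\cv_\sv)\le w+g\quad\text{and}\quad\wt\bigl((\cv_\sv)_\I\bigr)\le j+g.
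\label{eq:two}
\end{equation}

\emph{Step 5: Lower bound.}
By Markov's inequality, except with probability $1/n$ over $\G$, at most $n2^{l_s-n}V(n,w+g)$ nonzero sources satisfy the first condition in \eqref{eq:two}. Under any selector, each of them satisfies the second with probability at most $V(l_t,j+g)\PS$. The count of Step 4 holds for every $\I$, so averaging it over the selector gives
\[
\frac Q{8n}\le n2^{l_s-n}\,V(n,w+g)\,V(l_t,j+g)\,\PS.
\]
For $r\le m/2$, we have $V(m,r+g)\le(m+1)^gV(m,r)\le(m+1)^{g+1}\binom mr$. Since $j\le l_t/2$ and $w\le n/2$, every selector satisfies
\[
\PS\ge\frac1{8(n+1)^{2g+4}}\binom{n-l_t}v\Big/\binom nw.
\]
By \eqref{eq:stirling}, this implies
\[
\Delta^\star(\G)\ge\Psi(l_s-2B)-O\bigl(\log n+(l_t\log^2n)/B\bigr).
\]
The right-hand side is at least $(1-o(1))\Psi(l_s)$ by \eqref{eq:growth} and \eqref{eq:PsiPhi}--\eqref{eq:B}. The exceptional events in Steps 2, 3, and 5 have total probability at most $4/n$, which completes the proof.\hfill$\blacksquare$

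\begin{thebibliography}{99}
\bibitem{gms} E.~N. Gilbert, F.~J. MacWilliams, and N.~J.~A. Sloane, ``Codes which detect deception,'' \emph{Bell Syst. Tech. J.}, vol.~53, no.~3, pp.~405--424, 1974.
\bibitem{simmons} G.~J. Simmons, ``Authentication theory/coding theory,'' in \emph{Proc. CRYPTO '84}, 1985.
\bibitem{lm24} H.-P. Liu and H.~Mahdavifar, ``Projective systematic authentication via Reed-Muller codes,'' in \emph{Proc. IEEE ISIT}, 2024, arXiv:2404.09088.
\bibitem{lm26} H.-P. Liu and H.~Mahdavifar, ``Code-based message authentication with statistical guarantees via coordinate selection and masking,'' arXiv:2611.31178, 2026.
\bibitem{ding} C.~Ding, T.~Helleseth, T.~Kl{\o}ve, and X.~Wang, ``A generic construction of Cartesian authentication codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~6, 2007.
\bibitem{wc} M.~N. Wegman and J.~L. Carter, ``New hash functions and their use in authentication and set equality,'' \emph{J. Comput. Syst. Sci.}, vol.~22, no.~3, 1981.
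\bibitem{bjks} J.~Bierbrauer, T.~Johansson, G.~Kabatianskii, and B.~Smeets, ``On families of hash functions via geometric codes and concatenation,'' in \emph{Proc. CRYPTO '93}, 1994, pp.~331--342.
\bibitem{gallager} R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, 1965.
\bibitem{rw} R.~Renner and S.~Wolf, ``Smooth R\'enyi entropy and applications,'' in \emph{Proc. IEEE ISIT}, 2004.
\bibitem{delsarte} P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.
\bibitem{ft} J.~Friedman and J.-P. Tillich, ``Generalized Alon--Boppana theorems and error-correcting codes,'' \emph{SIAM J. Discrete Math.}, vol.~19, no.~3, 2005.
\bibitem{bn} A.~Barg and D.~Nogin, ``Spectral approach to linear programming bounds on codes,'' \emph{Probl. Inf. Transm.}, vol.~42, no.~2, 2006.
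\bibitem{ns} M.~Navon and A.~Samorodnitsky, ``Linear programming bounds for codes via a covering argument,'' \emph{Discrete Comput. Geom.}, vol.~41, no.~2, 2009.
\bibitem{mrrw} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~2, 1977.
\bibitem{aghp} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta, ``Simple constructions of almost $k$-wise independent random variables,'' \emph{Random Struct. Algorithms}, vol.~3, no.~3, pp.~289--304, 1992.
\bibitem{ag} O.~Alrabiah and V.~Guruswami, ``Binary code rate bounds via classical--quantum channels,'' arXiv:2608.09347, 2026.
\bibitem{barg} A.~Barg, ``Comments on the recent improvements of the MRRW bounds,'' arXiv:2609.01860, 2026.
\bibitem{newman} I.~Newman, ``Private vs. common random bits in communication complexity,'' \emph{Inf. Process. Lett.}, vol.~39, no.~2, 1991.
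\bibitem{kb} R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Stat. Neerl.}, vol.~34, no.~1, 1980.
\bibitem{bf} A.~Barg and G.~D. Forney, Jr., ``Random codes: Minimum distances and error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~9, 2002.
\end{thebibliography}

\end{document}
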